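# Two Preference Layers Encode Clique: Conditionally Tight Bounds for Globally Optimal Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\alpha$-Globally Optimal Assignment, each of $n$ agents ranks some of $m$ items in each of $\ell$ layers, and we ask for an assignment that is Pareto optimal in at least $\alpha$ layers. Steindl and Zehavi, who introduced the problem, asked whether their kernel of size $O((m!)^{\ell+1})$ can be substantially improved, and whether time $2^{O(n+m+\ell)}$ is achievable.

For fixed $2\le\alpha\le\ell$, we give a kernel with $O(m^2 2^{\alpha m})$ agents. Its base $2^\alpha$ cannot be lowered below $2^\alpha-1$, unless the absence of a multicolored $k$-clique, with color classes of size $\nu$, can be certified by nondeterministic circuits of size $\nu^{O(k/\log k)}$. We also reduce the dependence of the running time on $m$ to $(m!)^{\alpha-1}2^{O(m)}$. A dependence of $(m!)^{\Omega(\alpha)}$ is necessary if finding cliques of size $k\ge(\log\nu)^{\delta}$ takes time $\nu^{\Omega(k)}$ for some $\delta>0$. For two layers, the lower bound is *equivalent* to this hypothesis. Up to constants in the exponents, both conditional lower bounds hold for complete preference lists when $\alpha=\ell\ge4$.

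Finally, the second question has a negative answer, unless CNF formulas with subquadratically many clauses can be solved in subexponential time.

## 1 Introduction

The Assignment problem asks us to distribute indivisible items among agents who rank them, with at most one item per agent. The standard efficiency requirement is *Pareto optimality*: no reallocation should help one agent without hurting another. With one ranking per agent, this requirement is easy to meet. The Pareto optimal assignments are exactly those obtained by letting the agents pick items in some order [1].

The situation changes when agents judge items by several criteria, or when their preferences depend on an unknown scenario. Each criterion or scenario then gives its own preference profile, called a *layer*. Aziz, de Haan and Rastegari [4] proved that it is NP-hard to decide whether two profiles share a Pareto optimal assignment. Steindl and Zehavi [13] defined $\alpha$-Globally Optimal Assignment, which asks for optimality in $\alpha$ out of $\ell$ layers, and studied its parameterized complexity. They later considered verification variants [14].

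For $n$ agents and $m$ items, the results of [13] include algorithms with running times $O^*(n!)$ and $O^*((nm)^{O(m)})$, and a kernel of size $O((m!)^{\ell+1})$. The running time stated there for the parameter $m+\ell$ is $O^*(((m!)^{\ell+1})!)$, although running the second algorithm on the kernel already gives $O^*((m!)^{O(m\ell)})$. A polynomial kernel for $m+\ell$ is excluded unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. Two questions are left open in [13]:

1. Is there a substantially smaller kernel for $m+\ell$?
2. Can the factorial dependence on $n+m+\ell$ be improved, in particular to $2^{O(n+m+\ell)}$?

The running-time lower bounds of [13] assume the Exponential Time Hypothesis (ETH). In October 2026, two preprints refuted ETH [3,10]. Lower bounds are now being rebuilt on other assumptions, such as $\mathsf{FPT}\ne\mathsf{W[1]}$ and the hardness of the $k\times k$ Clique problem of Lokshtanov, Marx and Saurabh [7]; see Molter [9]. This makes it important to ask which assumption a given lower bound really needs.

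**Contributions and Methods.** We answer the first question positively and the second negatively, the latter under a hypothesis on CNF-SAT. We also identify the exact assumption under which two layers require factorial time in $m$. Table 1 summarizes the results. The upper bounds are unconditional, and Hypotheses 1–3 are stated in Section 2.

| | Stated in [13] | Upper bound here | Excluded here |
|---|---|---|---|
| Time in terms of $m$ | $((m!)^{\ell+1})!$ | $(m!)^{\alpha-1}2^{O(m)}$ [T.1] | $(m!)^{\varepsilon_0\alpha}$, under Hyp. 1 [T.5] |
| Kernel size | $(m!)^{\ell+1}$ | $(2^{\alpha})^m$ [T.2] | $(2^\alpha-1-\varepsilon)^m$, under Hyp. 2 [T.6] |
| Disjunctive kernel size | – | $2^{\varepsilon m}$ [T.3] | – |
| Time in terms of $\kappa=n+m+\ell$ | $n!$ | – | $2^{o(\kappa\log\kappa)}$, under Hyp. 3 [C.1] |

*Table 1. Polynomial factors are omitted. In the first three rows, $2\le\alpha\le\ell$ are fixed, $\varepsilon>0$ is arbitrarily small, and $\varepsilon_0>0$ does not depend on $\alpha$ or $\ell$.*

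**Clique Based Lower Bounds.** Our main construction turns a search for a $k$-clique, with $\nu$ candidates for each vertex, into a two-layer instance with only
$$O\!\left(\frac{k\log\nu}{\log k}\right)$$
items. Thus every item carries $\Omega(\log k)$ bits of the clique.

The idea is to treat the set of items already picked as a *write-once memory*. This set only grows, but a code of Rivest and Shamir [11] lets it display $k$ unrelated values in succession. One layer runs through the history of the memory forwards, and the other runs through it backwards. A single agent can therefore inspect two different moments and test an edge. A reduction in the other direction shows that the hypothesis we use is necessary.

**Kernels and Their Limits.** An item can precede another in any subset of the $\alpha$ layers, which explains the base $2^\alpha$ of our kernel. For the lower bound, we use all but one of these subsets to label the instances in an OR-composition. For two layers, this places the best base between $3$ and $4$ under Hypothesis 2. In contrast, a reduction that may output polynomially many instances achieves every base greater than $1$.

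**Complete Lists and the Parameter $n+m+\ell$.** Steindl and Zehavi suggested that complete preference lists might admit better algorithms. We make the lists in our constructions complete at the cost of a constant factor in the numbers of items and layers. For their second question, we reduce from CNF-SAT, using the grouping and multiplicity-guessing method of Cygan et al. [5].

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Logarithms are binary, and $O^*$ hides factors polynomial in the input size. Algorithms are deterministic.

**Assignments.** Let $A$ be a set of $n$ agents and $I$ a set of $m$ items. In each layer $j\in[\ell]$, each agent has a strict ranking of a subset of $I$, whose members she *accepts* in that layer. The list is *complete* if this subset is $I$. She prefers any accepted item to having no item. If agent $a$ accepts $b$ in layer $j$, then $U_j(a,b)$ denotes the set of items she ranks above $b$ there.

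An *assignment* is a matching between agents and items. It is *legal* in a layer if every matched agent accepts her item there. It is *Pareto optimal* in the layer if it is legal and no legal assignment makes some agent better off and no agent worse off.

> **$\alpha$-Globally Optimal Assignment**
> **Input:** Agents $A$, items $I$, preference lists in $\ell$ layers, and $\alpha\in[\ell]$.
> **Question:** Is some assignment Pareto optimal in at least $\alpha$ layers?

Fix an assignment and a layer in which it is legal. A *self loop* consists of an agent and an unallocated item that she prefers to her outcome. The *trading graph* has the allocated items as vertices, and an arc $b\to b'$ whenever the owner of $b$ prefers $b'$ to $b$.

**Proposition 1 (Folklore; see [4,13]).** *A legal assignment is Pareto optimal if and only if it has no self loop and its trading graph is acyclic.*

**Kernels.** A *compression* is a polynomial-time algorithm that maps every instance to an equivalent instance of some fixed language. Its size is the length of its output. It is a *kernel* if the target language is the problem itself. A *disjunctive kernel* outputs, in polynomial time, a list of instances that contains a Yes-instance exactly when the input is a Yes-instance.

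**Hypotheses.** In Multicolored Clique, a graph is partitioned into $k\ge2$ classes of $\nu\ge2$ vertices each. We ask for a clique with one vertex in every class. Smaller classes can be padded with isolated vertices.

**Hypothesis 1.** *There are $\delta,c>0$ such that no algorithm solves Multicolored Clique in time $O(\nu^{ck})$ on the instances with $k\ge(\log\nu)^\delta$.*

These instances include those with $\nu=k$ and those with $k=\lceil\log\nu\rceil$. A lower bound of $\nu^{\Omega(k)}$ for either case therefore implies Hypothesis 1.

**Hypothesis 2.** *There is no constant $C$ such that, for all $k$ and $\nu$, the No-instances of Multicolored Clique with these parameters are recognized by a nondeterministic circuit of size at most $\nu^{Ck/\log k}$.*

In particular, Hypothesis 2 holds if such circuits need size $\nu^{\Omega(k)}$ for large fixed $k$.

**Hypothesis 3.** *For some $0<\gamma<1$, satisfiability of CNF formulas with $N$ variables and at most $N^{1+\gamma}$ clauses, of unrestricted width, cannot be decided in time $2^{o(N)}$.*

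To our knowledge, the algorithms of [3,10] are not known to refute any of these hypotheses. Our proofs do not use those algorithms.

## 3 Fixed-Parameter Algorithms and Kernels

We describe solutions by orders on the items. Fix a set $L$ of layers and a set $J\subseteq I$. An agent is *forced* if she accepts an item outside $J$ in some layer of $L$. Given linear orders $(\sigma_j)_{j\in L}$ on $J$, agent $a$ *fits* an item $b\in J$ if, for every $j\in L$, she accepts $b$ in layer $j$ and all members of $U_j(a,b)$ lie in $J$ and precede $b$ in $\sigma_j$.

**Lemma 1.** *An assignment whose set of allocated items is $J$ is Pareto optimal in all layers of $L$ if and only if it matches every forced agent and there are orders $(\sigma_j)_{j\in L}$ under which every owner fits her item.*

*Proof.* Both conditions include legality in all layers of $L$. An unmatched agent has no self loop in these layers exactly when she is not forced. The owner $a$ of $b$ has no self loop in layer $j$ exactly when $U_j(a,b)\subseteq J$. A trading graph is acyclic exactly when some order of $J$ makes all its arcs point backwards. Now apply Proposition 1. ∎

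We use color coding [2] to keep the owners distinct. Given a coloring of some of the agents with $|J|$ colors, a set of colored agents is *colorful* if it contains exactly one agent of each color.

**Lemma 2.** *Given $L$ and $J$, one can list in time $O^*(2^{O(m)})$ a family of such colorings with the following property. A set of $|J|$ agents contains all forced agents if and only if it is colorful under some listed coloring.*

*Proof.* Let $f$ be the number of forced agents. If $f>|J|$ or $n<|J|$, list nothing. Otherwise give each forced agent a private color. If $f=|J|$, leave the other agents uncolored. If $f<|J|$, color them with the remaining colors, using each function of a $(|J|-f)$-perfect hash family. Such a family contains an injective function for every set of $|J|-f$ agents, and it can be built in time $O^*(2^{O(m)})$ [2]. ∎

**Theorem 1.** *$\alpha$-Globally Optimal Assignment is solvable in time $O^*\big(\binom{\ell}{\alpha}(m!)^{\alpha-1}2^{O(m)}\big)$.*

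*Proof.* Enumerate a set $L$ of $\alpha$ layers, a set $J$, a coloring from Lemma 2, and the orders $\sigma_j$ for all layers of $L$ except one, say $j_0$.

We build $\sigma_{j_0}$ from left to right. A state is a pair $(P,\Gamma)$, where $P\subseteq J$ and $\Gamma$ is a set of colors. We may add an item $b\in J\setminus P$ and a color $x\notin\Gamma$ if some agent $a$ of color $x$ fits $b$ in the enumerated orders, accepts $b$ in layer $j_0$, and has $U_{j_0}(a,b)\subseteq P$.

There are at most $4^m$ states. By Lemmas 1 and 2, the answer is Yes exactly when, for some enumerated choice, the state consisting of $J$ and all colors is reachable from $(\emptyset,\emptyset)$. ∎

Our kernels only delete agents. Call $A'\subseteq A$ *safe* if, for every layer $j$ and item $b$, it contains either all agents who accept $b$ in layer $j$ or at least $m+1$ of them. Any set can be made safe by adding at most $\ell m(m+1)$ agents.

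**Lemma 3.** *Let $A'$ be safe.*

1. *If the restriction to $A'$ is a Yes-instance, then so is the original instance.*
2. *Consider a solution of the original instance, with $L$, $J$ and orders as in Lemma 1. Suppose that, for every $b\in J$, the set $A'$ contains the owner of $b$ or $m$ agents who fit $b$. Then the restriction to $A'$ is a Yes-instance.*

*Proof.* (1) Take a solution of the restriction and leave the deleted agents unmatched. The trading graphs do not change. Suppose that a deleted agent accepts an unallocated item $b$ in a layer where the solution was optimal. Then $m+1$ agents of $A'$ accept $b$ there, and one of them is unmatched. So a self loop was already present, a contradiction.

(2) Owners in $A'$ keep their items. Give the remaining items of $J$, one at a time, to unmatched agents of $A'$ who fit them. This is possible because at most $m-1$ agents hold other items. Every forced agent of $A'$ is still matched, so Lemma 1 applies. ∎

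**Theorem 2.** *$\alpha$-Globally Optimal Assignment admits a kernel with the same items and layers and at most $m^2\binom{\ell}{\alpha}2^{\alpha(m-1)}+\ell m(m+1)$ agents.*

*Proof.* If $n$ is within the bound, return the input. Otherwise $\binom{\ell}{\alpha}\le n$, so the following takes polynomial time.

For each set $L$ of $\alpha$ layers and each item $b$, consider the agents who accept $b$ in all layers of $L$. Classify them by the tuple $(U_j(a,b))_{j\in L}$. There are at most $2^{\alpha(m-1)}$ classes. Mark $m$ agents of each class, or the whole class if it is smaller. Extend the marked set to a safe set $A'$ and delete all other agents.

If an agent fits $b$, then so does every agent in her class. Hence both parts of Lemma 3 apply. ∎

**Theorem 3.** *For fixed $\ell$ and $\varepsilon>0$, the problem admits a disjunctive kernel whose instances have $O(m^22^{\varepsilon m})$ agents.*

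*Proof.* If $n\le2^{\varepsilon m}$, return the input. Otherwise let $K=\lceil\alpha/\varepsilon\rceil$. Enumerate $L$, $J$, and, for each $j\in L$, an ordered partition of $J$ into $K$ possibly empty blocks of size at most $\lceil m/K\rceil$. There are at most $2^\ell(K+1)^{\alpha m}=n^{O(1)}$ choices, and we output one instance for each.

For $b\in J$, let $B_j(b)$ be its block in layer $j$. Consider the agents $a$ who, for every $j\in L$, accept $b$ and have $U_j(a,b)$ contained in the union of $B_j(b)$ and the earlier blocks. Classify them by $(U_j(a,b)\cap B_j(b))_{j\in L}$. Mark up to $m$ agents per class as before, extend to a safe set, and output the restriction. It has at most $m^22^{\alpha\lceil m/K\rceil}+\ell m(m+1)$ agents.

By Lemma 3(1), a Yes-output implies a Yes-input. Conversely, take a solution and cut its orders into consecutive blocks. For this choice, all agents in the class of the owner of $b$ fit $b$. So Lemma 3(2) applies. ∎

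## 4 Clique Based Lower Bounds

Our reductions pass through an auxiliary problem.

> **Selection**
> **Input:** A set $I$ of items and, for each $b\in I$, a nonempty set of *options*. An option of $b$ is a tuple $(S_1,\dots,S_\ell)$ of subsets of $I\setminus\{b\}$ with $\bigcap_j S_j=\emptyset$.
> **Question:** Can one option be chosen for each item so that $G_1,\dots,G_\ell$ are all acyclic? Here $G_j$ has an arc from each item to every member of the set $S_j$ of its chosen option.

We call such a choice *feasible*, and say that the item *points to* $S_j$ in layer $j$.

**Lemma 4.** *Let $2\le\alpha\le\ell$. An instance of Selection with $m$ items and $\alpha$ layers can be transformed in polynomial time into an equivalent instance of $\alpha$-Globally Optimal Assignment with $m+\ell-\alpha$ items and $\ell$ layers.*

*Proof.* First let $\ell=\alpha$. For each option $(S_1,\dots,S_\alpha)$ of each item $b$, create an agent whose list in layer $j$ consists of $S_j$, in any order, followed by $b$.

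($\Rightarrow$) Give every item to the agent of its chosen option. All items are allocated, so there is no self loop. The trading graph of layer $j$ is $G_j$.

($\Leftarrow$) An agent created for $b$ accepts no other item in all layers, so she holds $b$ or nothing. If $b$ were unallocated, she would have a self loop. Thus the assignment chooses one option for each item, and its trading graphs are the graphs $G_j$.

For $\ell>\alpha$ we pad as in [13]. Add one agent, whose lists in the original layers are empty, and one item for each extra layer. In an extra layer, the new agent accepts only the corresponding new item, and all other lists are empty. An assignment that is optimal there gives her that item, so it is illegal in every other layer. Since $\alpha\ge2$, the answer does not change. ∎

We now give the main construction. For an instance of Multicolored Clique, write $W=k\log\nu$.

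**Theorem 4.** *Fix $\ell\ge2$. An instance of Multicolored Clique can be transformed in time $2^{O(W/\log k)}$ into an equivalent instance of Selection with $\ell$ layers and*
$$m\le\frac{90\,W}{\ell\log k}+O(W^{2/3})$$
*items. The item set depends only on $k$, $\nu$ and $\ell$.*

Since $W\ge k$, this gives $m=O(W/\log k)$.

*Proof.* Let $K=\min\{k,\lceil W^{1/3}\rceil\}$, so that $K\ge k^{1/3}$. Split the classes into $K$ groups of at most $2k/K$ classes each. Let $V_i$ be the set of cliques with one vertex in each class of group $i$, so $|V_i|\le2^{2W/K}$. Call members of different sets $V_i$ *adjacent* if their union is a clique. We must decide whether there are pairwise adjacent $v_1\in V_1,\dots,v_K\in V_K$.

Put
$$r=\lfloor\ell/2\rfloor,\qquad q=4K+1,\qquad B=\left\lceil\frac{2W}{Kr\log q}\right\rceil .$$
Identify each $V_i$ with a subset of $\mathbb Z_q^{r\times B}$.

The memory is the set $D=[B]\times\mathbb Z_q$, whose elements we call *cells*. For a tuple $X=(X^1,\dots,X^r)$ of subsets of $D$, define $\operatorname{val}(X)\in\mathbb Z_q^{r\times B}$ by
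$$\operatorname{val}(X)_{s,\beta}=\sum_{x:\,(\beta,x)\in X^s}x .$$
Call $X$ an *$i$-state* if $\operatorname{val}(X)\in V_i$ and $|X^s|=2iB$ for every $s$. Inclusions between tuples are coordinatewise.

The items are the cells, the *clocks* $e_i$ and $f_i$ for $i\in[K]$, and the *checkers* $h_{ij}$ for $1\le i\le j\le K$. For each $s\in[r]$ there is a *forward* layer and a *backward* layer. If $\ell$ is odd, all sets in the remaining layer are empty. The options are as follows.

| Item | Options | Set in forward layer $s$ | Set in backward layer $s$ |
|---|---|---|---|
| cell | one for each $\tau\in[K+1]^r$ | $\{e_i:i<\tau_s\}$ | $\{f_j:j\ge\tau_s\}$ |
| $e_i$ | one | $\{h_{ij}:j\ge i\}$ | $\emptyset$ |
| $f_j$ | one | $\emptyset$ | $\{h_{ij}:i\le j\}$ |
| $h_{ij}$ | one for each valid pair $(X,Y)$ | $X^s$ | $D\setminus Y^s$ |

A pair $(X,Y)$ is *valid* for $h_{ij}$ if $X$ is an $i$-state, $Y$ is a $j$-state, $X\subseteq Y$, and, when $i<j$, the values $\operatorname{val}(X)\in V_i$ and $\operatorname{val}(Y)\in V_j$ are adjacent. For $i=j$, validity forces $X=Y$. In every option the forward and backward sets for $s=1$ are disjoint, so the intersection condition of Selection holds.

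Intuitively, $\tau_s$ is the time at which the cell is written in the $s$-th copy of the memory. Given an option $\tau(c)$ for each cell $c$, let
$$T_i^s=\{c\in D:\tau_s(c)\le i\},\qquad T_i=(T_i^1,\dots,T_i^r).$$

**Claim 1.** *A feasible choice yields a multicolored clique.*

*Proof.* Suppose that $h_{ij}$ chooses $(X,Y)$. A cell $c\in X^s\setminus T_i^s$ would create the cycle $h_{ij}\to c\to e_i\to h_{ij}$ in forward layer $s$. A cell $c\in T_j^s\setminus Y^s$ would create the cycle $h_{ij}\to c\to f_j\to h_{ij}$ in backward layer $s$. Hence
$$X\subseteq T_i\qquad\text{and}\qquad T_j\subseteq Y.\tag{1}$$
For $i=j$ we have $X=Y$, so (1) shows that $T_i$ is an $i$-state. For $i<j$, the two sides of each inclusion in (1) therefore have the same sizes. Thus $X=T_i$ and $Y=T_j$, and the values $\operatorname{val}(T_i)\in V_i$ are pairwise adjacent. ∎

**Claim 2.** *A multicolored clique yields a feasible choice.*

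*Proof.* Let $v_1,\dots,v_K$ be pairwise adjacent, and put $v_0=0$. We use the modular-sum code of [11].

Fix $s\in[r]$ and $\beta\in[B]$. For $i=1,\dots,K$, pick two distinct unused cells $(\beta,x)$ and $(\beta,x')$ with
$$x+x'=(v_i-v_{i-1})_{s,\beta},$$
and set $\tau_s=i$ for both. Since $q$ is odd, there are $(q-1)/2=2K$ pairwise disjoint pairs with the required sum. Only $2(i-1)<2K$ cells have been used for this $s$ and $\beta$, so a pair is available. Set $\tau_s=K+1$ for the cells never used.

Then $T_i$ is an $i$-state of value $v_i$. Let $h_{ij}$ choose the valid pair $(T_i,T_j)$.

In forward layer $s$, give a cell $c$ the height $\tau_s(c)$, give $h_{ij}$ the height $i+\frac13$, and give $e_i$ the height $i+\frac23$. Every arc decreases the height. In backward layer $s$, use $\tau_s(c)$ for $c$, use $j+\frac13$ for $f_j$, and use $j+\frac23$ for $h_{ij}$. Every arc increases the height. In both cases the items given no height are isolated, so all layers are acyclic. ∎

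If some checker has no valid pair, the proof of Claim 2 shows that there is no clique. In that case we output a fixed No-instance on the same items, for example one in which two items must point to each other in layer 1.

Since $q\le5K$, $\log q\ge\frac13\log k$ and $r\ge\ell/3$, we have
$$|D|=Bq\le q+\frac{10W}{r\log q}\le q+\frac{90W}{\ell\log k}.$$
There are $O(K^2)=O(W^{2/3})$ other items. The sets $V_i$ can be listed in time $O^*(2^{2W/K})$, and each item has at most $2^{\ell m}$ candidate options. The total time is $2^{O(W/\log k)}$. ∎

Theorem 4 and Lemma 4 already show that an $O^*(2^{O(m)})$ algorithm for two layers would solve Multicolored Clique in time $\nu^{O(k/\log k)}$ for all $k$, including constant $k$. For factorial time we obtain an equivalence.

**Theorem 5.** *The following statements are equivalent.*

1. *Hypothesis 1 holds.*
2. *There is $\varepsilon>0$ such that, for all fixed $2\le\alpha\le\ell$, $\alpha$-Globally Optimal Assignment has no $O^*((m!)^{\varepsilon\alpha})$-time algorithm.*
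3. *There is $\varepsilon>0$ such that the case $\alpha=\ell=2$ has no $O^*((m!)^{\varepsilon})$-time algorithm.*

*Proof.* ($1\Rightarrow2$) Let $\delta$ and $c$ be as in Hypothesis 1. Take an instance with $k\ge(\log\nu)^\delta$. Apply Theorem 4 with $\alpha$ layers, and then Lemma 4.

We have $W\le k^{1+1/\delta}$, so $k\to\infty$ as $W\to\infty$. The constructed instance therefore has size $2^{o(W)}$, and its number of items satisfies
$$\alpha\, m\log m\le\big(90(1+1/\delta)+o(1)\big)W .$$
For $\varepsilon=c/(100(1+1/\delta))$, an $O^*((m!)^{\varepsilon\alpha})$ algorithm would solve the clique instance in time $O(2^{cW})=O(\nu^{ck})$, a contradiction.

($2\Rightarrow3$) This is immediate.

($3\Rightarrow1$) Suppose that Hypothesis 1 fails. Fix small $\eta,c>0$, and consider a two-layer instance. By Theorem 1 we may assume $m\ge4$. Put $K=\lceil m^\eta\rceil$ and $s=\lceil m/K\rceil\le2m/K$.

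Enumerate $J$ and a coloring from Lemma 2. For each layer, enumerate an ordered partition of $J$ into $K$ possibly empty blocks of size at most $s$. Also enumerate a distribution of the colors among the blocks of layer 1 that gives each block as many colors as it has items. There are $O^*(2^{O(m)}K^{3m})$ choices.

For each choice, build a graph with one class per block, so $k=2K$.

- A vertex for a block of layer 1 is an order of the block, together with a bijection from its items to its colors.
- A vertex for a block of layer 2 is an order of the block.

A vertex determines the full predecessor set of each item in its block: the earlier blocks, and the earlier items of the same block. Join all vertices that belong to different blocks of the same layer. Join a layer-1 vertex to a layer-2 vertex if every item $b$ common to their blocks has an agent, of the color prescribed for $b$, who fits $b$ under the two predecessor sets.

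A multicolored clique describes two orders of $J$ and a colorful set of owners who fit their items. Conversely, any such orders and owners give a clique for one of the choices. By Lemmas 1 and 2, the answer is Yes exactly when one of the graphs has a multicolored clique.

Pad the classes to size $\nu=m^{2s}=m^{o(m)}$. Then $\log\nu\le m^2$, so $k\ge(\log\nu)^{\eta/2}$. Since Hypothesis 1 fails, each graph can be handled in time $O(\nu^{ck})=O(m^{8cm})$. The total time is $O^*(m^{(3\eta+8c+o(1))m})$. As $\eta$ and $c$ are arbitrary, statement 3 fails. ∎

The first implication also works with little-$o$ bounds. An $O^*((m!)^{o(1)})$ algorithm for two layers would solve $k\times k$ Clique in time $k^{o(k)}$, and would detect cliques of size $\lceil3\log\nu\rceil$ in $\nu$-vertex graphs in time $\nu^{o(\log\nu)}$. It would thus refute both the $k\times k$ Clique Hypothesis, proposed by Szeider (see [9]), and the Strongish Planted Clique Hypothesis [8].

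## 5 Non-Existence of Smaller Kernels

We first show that a few additional items suffice to express the OR of exponentially many instances.

**Lemma 5.** *Fix $\ell\ge2$ and let $Q=2^\ell-1$. For $g\ge1$, put $z=gQ$ and $t=z!/(g!)^Q$. Given $t$ instances of Selection with $\ell$ layers on a common nonempty item set $I_0$, one can construct an instance with $\ell$ layers and $|I_0|+z+\ell^2$ items that is a Yes-instance exactly when one of the inputs is. The time is polynomial in $2^z$ and the total input size.*

*Proof.* Let $Z$ be a set of $z$ new items, called *selectors*. A *pattern* is a proper subset of $[\ell]$, so there are $Q$ patterns. An *index* is a map $\lambda$ from selectors to patterns that takes each pattern exactly $g$ times. There are $t$ indices, and we use them to name the input instances.

For any map $y$ from selectors to patterns, any $j\in[\ell]$ and any $0\le\theta<\ell$, put
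$$N_{j,\theta}(y)=\big|\{c\in Z: j\notin y(c),\ |y(c)|\ge\theta\}\big| .$$
For an index $\lambda$, this number depends only on $\theta$. Denote it by $N_\theta$.

Besides $I_0$ and $Z$, we use a clock $e_j$ and *auditors* $u_{j,1},\dots,u_{j,\ell-1}$ for each layer $j$. The options are as follows.

- A selector has one option for each pattern $\pi$. In a layer $j\in\pi$ it points to nothing. In a layer $j\notin\pi$ it points to $e_j$ and to $u_{j,\theta}$ for all $1\le\theta\le|\pi|$.
- The clock $e_j$ has one option. It points to $I_0$ in layer $j$ and to nothing elsewhere.
- The auditor $u_{j,\theta}$ has one option for each set of $z-N_\theta$ selectors. It points to that set in layer $j$ and to nothing elsewhere.
- An item $b\in I_0$ has one option for each index $\lambda$ and each option $(S_1,\dots,S_\ell)$ of $b$ in instance $\lambda$. In layer $j$ it points to $S_j\cup\{c\in Z:j\in\lambda(c)\}$.

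Every option has empty intersection over the layers. For the last kind, this holds because patterns are proper subsets.

($\Leftarrow$) Suppose that instance $\lambda$ has a feasible choice. Use the corresponding options on $I_0$, and let each selector $c$ choose $\lambda(c)$. Let $u_{j,\theta}$ point to the $z-N_\theta$ selectors that do not point to it.

Call $c$ *early* in layer $j$ if $j\in\lambda(c)$, and *late* otherwise. In layer $j$, order the items as follows:

1. the early selectors;
2. the items of $I_0$, ordered so that the arcs among them point backwards;
3. the clock $e_j$, followed by the late selectors with $|\lambda(c)|=0$;
4. for $\theta=1,\dots,\ell-1$ in turn, the auditor $u_{j,\theta}$, followed by the late selectors with $|\lambda(c)|=\theta$.

All arcs point backwards, and the remaining items are isolated. So the choice is feasible.

($\Rightarrow$) Take a feasible choice, and let $y(c)$ be the pattern chosen by $c$. Take any $b\in I_0$, and let $\lambda$ be the index of its option. We show that $\lambda=y$.

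If $j\in\lambda(c)\setminus y(c)$, then $b\to c\to e_j\to b$ is a cycle in layer $j$. Hence $\lambda(c)\subseteq y(c)$ for all $c$, and so $N_{j,0}(y)\le N_0$. For $\theta\ge1$, the auditor $u_{j,\theta}$ cannot point to any of the $N_{j,\theta}(y)$ selectors that point to it. Therefore
$$N_{j,\theta}(y)\le N_\theta=N_{j,\theta}(\lambda)\qquad\text{for all } j\in[\ell],\ 0\le\theta<\ell .\tag{2}$$

Define positive weights $\omega_0=\frac1\ell$ and $\omega_\theta=\frac1{\ell-\theta}-\frac1{\ell-\theta+1}$ for $1\le\theta<\ell$. Consider the sum
$$\sum_{j,\theta}\omega_\theta N_{j,\theta}(y).$$
A selector whose pattern has size $s$ is counted in $\ell-s$ layers. In each of them it contributes $\omega_0+\dots+\omega_s=\frac1{\ell-s}$. So the sum equals $z$ for every map $y$, and in particular also for $\lambda$.

It follows that all inequalities in (2) are equalities. Equality for $\theta=0$, together with $\lambda(c)\subseteq y(c)$, gives $\lambda=y$. Since $b$ was arbitrary, all items of $I_0$ use options of the same input instance. These options form a feasible choice for it. ∎

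The lower bound now follows from the covering argument of Fortnow and Santhanam [6]. We include the argument because we apply it to exponentially many instances.

**Theorem 6.** *Assume Hypothesis 2. Fix $2\le\alpha\le\ell$ and $1\le\beta<2^\alpha-1$. Then $\alpha$-Globally Optimal Assignment with $\ell$ layers has no compression, and hence no kernel, of size $O(\beta^m)$.*

*Proof.* Suppose that such a compression exists, and fix $k$ and $\nu$. Theorem 4, used with $\alpha$ layers, maps all clique instances with these parameters to instances of Selection on a common set of $m_0=O(W/\log k)$ items.

Let $Q=2^\alpha-1$ and $z=C_0m_0$, where $C_0$ is a large constant multiple of $Q$. The number $t$ in Lemma 5 is the largest of at most $(z+1)^Q$ multinomial coefficients that sum to $Q^z$. Hence $t\ge Q^z/(z+1)^Q$.

Apply Theorem 4, Lemma 5, Lemma 4 and the compression, in this order. We obtain a map $F$ on $t$-tuples of clique instances, computable in time $2^{O(W/\log k)}$. Its value is a No-instance of the target language exactly when all $t$ arguments are No-instances. Its output has $O(\beta^{m_0+z})$ bits. Since $\beta<Q$, we can choose $C_0$, independently of $k$ and $\nu$, so that this length is less than $t$. Then $F$ takes fewer than $2^t$ values.

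Say that a value *covers* a clique instance if it is the image of a tuple containing that instance. Let $R$ be a nonempty set of No-instances. Some value is the image of at least $(|R|/2)^t$ tuples in $R^t$. It is a No-instance of the target language, and it covers at least $|R|/2$ members of $R$.

A clique instance has at most $(k\nu)^2$ bits. Repeating this step on the uncovered instances gives a list of at most $(k\nu)^2+1$ values that together cover all No-instances. None of them covers a Yes-instance.

Hardwire the list into a nondeterministic circuit. On input $G$, the circuit guesses a tuple containing $G$, computes $F$, and accepts if the result is on the list. It accepts exactly the No-instances, and its size is $2^{O(W/\log k)}=\nu^{O(k/\log k)}$. This contradicts Hypothesis 2. ∎

Any such lower bound must rest on an assumption that excludes single-exponential algorithms. Indeed, an $O^*(2^{O(m)})$ algorithm runs in polynomial time whenever $n\ge2^{\varepsilon m}$. It would therefore give kernels with $O(2^{\varepsilon m})$ agents for every $\varepsilon>0$.

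## 6 Complete Preference Lists

Lemma 4 uses incomplete lists to tie each agent to one item. We now achieve the same effect with complete lists. The tool is a pair of *opposite* layers, in which each agent's second list is the reverse of her first.

**Lemma 6.** *Suppose that the lists are complete, and that an assignment allocates all items and is Pareto optimal in two opposite layers. Then there is an order $\sigma$ of the items such that, in the first layer, the owner of each item $b$ ranks exactly the $\sigma$-predecessors of $b$ above $b$.*

*Proof.* Every ordered pair of distinct items is an arc of exactly one of the two trading graphs. Neither graph has a cycle of length two, so both are tournaments. An acyclic tournament defines the required order. ∎

**Lemma 7.** *Let $\ell\ge4$, $r=\lfloor\ell/4\rfloor$ and $\ell_0=\ell-2r$. An instance of Selection with $m_0$ items and $\ell_0$ layers can be transformed in polynomial time into an equivalent instance of $\ell$-Globally Optimal Assignment with $\ell$ layers, $13m_0+4$ items and complete lists.*

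*Proof.* Let $I_0$ be the original item set, and put $h=6m_0$. Add the *tag items* $u$, $v$, and $d_{i,0},d_{i,1}$ for $0\le i\le h$. Create one *tag agent* for each tag item, and one *option agent* for each option of each item in $I_0$.

The first $\ell_0$ layers are as follows.

- The agent of option $(S_1,\dots,S_{\ell_0})$ of $b$ has, in layer $j$, the list: $S_j$, then $b$, then the tag items, then the rest of $I_0$.
- All tag agents have the same list: $I_0$, then the tag items.

Fix an order of $I_0$. For $x=(x_0,\dots,x_h)\in\{0,1\}^{h+1}$, let $\rho(x)$ be the list
$$d_{0,x_0}>d_{1,x_1}>\dots>d_{h,x_h}>u>v>d_{h,1-x_h}>\dots>d_{0,1-x_0}>I_0 .$$
Give every agent a *label* $(x^1,\dots,x^r)$ of $r$ such strings. Tag agents receive all-zero strings. Option agents receive pairwise distinct labels in which every string has $x_0=1$. There are enough labels, because $\ell_0+1\le6r$ and so the number of option agents is at most $m_02^{m_0\ell_0}\le2^{hr}$.

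For each $s\in[r]$, add a layer in which an agent with label $(x^1,\dots,x^r)$ has the list $\rho(x^s)$. Also add its opposite layer.

($\Rightarrow$) Given a feasible choice, give each item of $I_0$ to the agent of its option, and give the tag items to the tag agents. All items are allocated. In the first $\ell_0$ layers, no arc leaves $I_0$, the graph on $I_0$ is $G_j$, and the tag agents share one list. So these trading graphs are acyclic. In the layer added for $s$, every owner ranks above her item exactly its predecessors in $\rho(0,\dots,0)$. Hence this layer and its opposite are also acyclic.

($\Leftarrow$) Take an assignment that is optimal in all layers. There are at least as many agents as items and the lists are complete, so all items are allocated. Let $\sigma_s$ be the order that Lemma 6 gives for the $s$-th added pair.

Let the owners of $u$ and $v$ have labels $(x^s)_s$ and $(y^s)_s$. In $\sigma_s$, the predecessors of $u$ are the items $d_{i,x^s_i}$. The predecessors of $v$ are $u$ and the items $d_{i,y^s_i}$. Since $u$ precedes $v$, the first set is contained in the second, so $x^s=y^s$. The two owners are distinct and have the same label, so both are tag agents. In particular, $d_{0,0}$ precedes $d_{0,1}$ in $\sigma_1$.

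In the first added layer, every option agent ranks $d_{0,1}$ first and $d_{0,0}$ last among the tag items. If she held a tag item $d$, then $\sigma_1$ would place $d_{0,1}$ no later than $d$, and $d$ no later than $d_{0,0}$. This is impossible. Hence the tag items are held by the tag agents, who are thereby all used, and $I_0$ is held by option agents.

Suppose that the agent of an option $(S_j)_j$ of $b$ holds $b'\ne b$. Choose $j$ with $b'\notin S_j$. In layer $j$ she prefers every tag item to $b'$, while every tag agent prefers $b'$ to her own item. This gives a cycle of length two. So every item of $I_0$ is held by an agent of one of its own options. The trading graphs of the first $\ell_0$ layers contain the graphs $G_j$, and the choice is feasible. ∎

**Theorem 7.** *Consider instances with complete lists and fixed $\alpha=\ell\ge4$.*

1. *Under Hypothesis 1, there is $\varepsilon>0$, independent of $\ell$, for which no $O^*((m!)^{\varepsilon\ell})$-time algorithm exists.*
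2. *Under Hypothesis 2, there is no compression of size $O(2^{m\ell/52})$.*

*Proof.* Repeat the proofs of Theorem 5 ($1\Rightarrow2$) and Theorem 6 with $\ell_0$ layers, using Lemma 7 in place of Lemma 4. We have $\ell_0\ge2$, $\ell\le2\ell_0$ and $m=13m_0+4$, where $m_0$ is the number of items of the Selection instance. Thus
$$(m!)^{\varepsilon\ell}\le(m_0!)^{(26\varepsilon+o(1))\ell_0}\qquad\text{and}\qquad 2^{m\ell/52}=O\big((2^{\ell_0/2})^{m_0}\big).$$
The first bound gives (1) for small enough $\varepsilon$. The second gives (2), because $2^{\ell_0/2}<2^{\ell_0}-1$. ∎

## 7 The Parameter $n+m+\ell$

The preceding constructions use exponentially many agents. To keep $n$ small, we let many items share one pool of agents and guess the composition of that pool, as in [5].

**Theorem 8.** *Fix $0<\gamma<1$. Given a CNF formula with $N$ variables and at most $N^{1+\gamma}$ clauses, one can list in time $2^{O(N/\log^2N)}$ instances of $\alpha$-Globally Optimal Assignment such that the formula is satisfiable exactly when one of them is a Yes-instance. Each has complete lists and satisfies*
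$$n=m=\frac{(1+o(1))N}{(1-\gamma)\log N},\qquad\alpha=\ell=O(N^\gamma\log^9N).$$

*Proof.* Assume that $N$ is large and that no clause contains a variable twice. Put $M=N^{1+\gamma}$ and $w=\lceil\log^3N\rceil$.

We first apply Schuler's width reduction [12]. While some clause has more than $w$ literals, pick $w$ of them and branch: either replace the clause by their disjunction, or set all of them to false and simplify. Every branch has at most $M$ steps of the first kind and $N/w$ of the second. So there are at most $(M+N+1)^{N/w}=2^{O(N/\log^2N)}$ leaves.

At a leaf, at most $N/\log^2N$ variables occur in more than $\Delta=\lceil Mw\log^2N/N\rceil$ clauses. Branch on their values, and discard formulas with an empty clause. Each remaining formula has width at most $w$, and each variable occurs in at most $\Delta$ clauses.

Let $s=\lfloor(1-\gamma)\log N-12\log\log N\rfloor$. Split the variables into $m=\lceil N/s\rceil$ ordered groups of size $s$, adding unused variables as needed. The groups are the items. The *scope* of a clause is the set of groups containing its variables. If there is only one such group, add the cyclically next group to the scope. Scopes have between $2$ and $w$ items, and each item lies in at most $2s\Delta$ scopes.

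Put $\chi=2s\Delta w+1=O(N^\gamma\log^9N)$. Greedily color the items with $\chi$ colors so that the items of each scope have distinct colors. Likewise, partition the clauses into $\chi$ *batches*, each with pairwise disjoint scopes.

An agent has a *type* $(c,x)$, where $c$ is a color and $x\in\{0,1\}^s$. There are $\chi2^s=O(N/\log^3N)$ types. Enumerate the number of agents of each type, subject to each color having as many agents as items. This gives at most $(m+1)^{\chi2^s}=2^{O(N/\log^2N)}$ choices. For each choice, construct the following $\chi+1$ layers, and set $\alpha=\chi+1$.

- In layer 0, each agent first ranks the items of her own color, in an order common to all agents. The other items follow.
- Each batch has one layer. Partition the items into *blocks*: the scopes of the batch, and singletons for the other items. All agents rank the blocks in one common order. Fix a cyclic order on each scope. If a scope contains an item $b$ of color $c$, an agent of type $(c,x)$ reads $x$ as an assignment to the variables of $b$. If this makes a literal of the clause true, she ranks $b$ first in the block. Otherwise she ranks the cyclic successor of $b$ first and $b$ second. All other rankings within blocks are arbitrary.

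**Claim 3.** *An assignment is Pareto optimal in layer 0 exactly when every agent holds an item of her own color.*

*Proof.* If every agent does, then all items are allocated and all arcs point backwards in the common order.

Conversely, an optimal assignment matches all agents and items, since $n=m$ and the lists are complete. Call an item *misplaced* if its owner has a different color. Suppose that $b$ is misplaced and its owner has color $c$. Color $c$ has equally many agents and items, so some item of color $c$ is also misplaced, and the owner of $b$ prefers it. Thus every misplaced item has an arc to another one. As the trading graph is acyclic, no item is misplaced. ∎

An assignment as in Claim 3 defines a truth assignment: each group takes the string $x$ of its owner. Every truth assignment arises in this way for some enumerated choice. In the layer of a batch, arcs between blocks point to earlier blocks. Within a scope, the only possible arc from an item leads to its cyclic successor, and it is present exactly when that item makes no literal of the clause true. Hence the layer has a cycle exactly when some clause of its batch is false. ∎

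**Corollary 1.** *Under Hypothesis 3, $\alpha$-Globally Optimal Assignment has no $O^*(2^{o(\kappa\log\kappa)})$-time algorithm for $\kappa=n+m+\ell$. This holds even for complete lists with $\alpha=\ell\le n=m$.*

*Proof.* For large $N$, the instances of Theorem 8 have $\ell\le n$ and $\kappa=O(N/\log N)$. Such an algorithm would therefore decide satisfiability in time $2^{o(N)}$. ∎

The same reduction shows that the $2^{O(\kappa)}$ algorithm asked for in [13] would solve all these formulas in time $2^{O(N/\log N)}$. Even time $O^*((n!)^{1-\varepsilon})$ would give an exponential improvement over exhaustive search for formulas with $N^{1+\gamma}$ clauses, for every $\gamma<\varepsilon$.

## 8 Conclusion and Future Research

For fixed $2\le\alpha\le\ell$, the dependence of $\alpha$-Globally Optimal Assignment on the number of items is $(m!)^{\Theta(\alpha)}$ under Hypothesis 1, and this hypothesis is necessary already for two layers. Under Hypothesis 2, the best base of a kernel lies between $2^\alpha-1$ and $2^\alpha$. Under Hypothesis 3, the exponent $\kappa\log\kappa$ for $\kappa=n+m+\ell$ is optimal up to a constant factor. Three questions remain.

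1. What is the exact base of the best kernel? Our composition omits the pattern in which a selector is early in every layer, because the agents pointing to that selector could then legally take it.
2. Does every layer after the first cost a full factor of $m!$? Theorems 1 and 5 agree only up to a constant in the exponent.
3. Can two or three layers of complete lists be handled in time $O^*(2^{O(m)})$? Theorem 7 needs four layers.
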